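# Isolated Ramsey Graphs: Saturation Against Many Simultaneous Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is $R(s,t)$-good if it has no $s$-clique and no independent set of size $t$. It is doubly saturated if flipping any single pair of vertices, from edge to non-edge or back, destroys this property. We ask how many simultaneous flips can be needed to reach another good graph. For $s,t\ge3$ and graphs on $n\ge2$ vertices, $n-1$ flips always suffice. We prove that this is asymptotically sharp whenever $s\le t$ both lie between a large fixed power of $\log n$ and a small fixed power of $n$. Moreover, every good graph within $n^2/t^{O(1)}$ flips of one of our examples is isomorphic to it. The examples contain many small subgraphs, each encoding a circuit that computes the adjacency relation of the whole graph.

## 1 Introduction

Some of the evidence for conjectured values of Ramsey numbers is local: one explores the surroundings of the known graphs and finds nothing new. For example, Lieby and McKay showed that no new $R(5,5)$-good graph on 42 vertices shares a 37-vertex subgraph with any of the 656 known ones (see [1]). There are two basic ways to explore:

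- **Flipping pairs**: add and remove several edges at once.
- **Replacing vertices**: delete several vertices and extend what remains.

In this paper, we construct Ramsey graphs, far smaller than the extremal ones, for which neither operation finds anything new even when applied on a very large scale.

### 1.1 Problem and results

A graph is *$R(s,t)$-good*, or simply *good*, if it has no clique of size $s$ and no independent set of size $t$. The *distance* between two graphs on the same vertex set is the number of pairs on which they differ. The *isolation* of a good graph is its distance to the nearest other good graph.

Przybocki, Mackey, Heule, and Subercaseaux [9] studied *doubly saturated* graphs. Complete and empty graphs aside, these are the good graphs with isolation at least 2. The infinite families in [9,10] have bounded isolation: they are circulants whose distance sets consist of boundedly many intervals, so exchanging two consecutive vertices changes only $O(1)$ pairs.

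We ask how isolated a Ramsey graph can be. Since exchanging two vertices gives an isomorphic graph, we also ask how far away the nearest non-isomorphic good graph can be.

**Theorem 1.** *There is an absolute constant $\kappa$ such that the following holds for every $\eta>0$ and all $n\ge n_0(\eta)$. If $(\log n)^\kappa\le s\le t\le n^{1/\kappa}$, then there is an $R(s,t)$-good graph $G$ on $n$ vertices such that:*

*(a) The isolation of $G$ is at least $(1-\eta)n$.*

*(b) Every $R(s,t)$-good graph at distance at most $n^2/t^\kappa$ from $G$ is isomorphic to $G$.*

*(c) If $|X|\le n/t^\kappa$, then every $R(s,t)$-good graph, of any order, that contains $G-X$ as an induced subgraph is isomorphic to an induced subgraph of $G$.*

The following bounds show that (a) is asymptotically optimal, and that a loss polynomial in $s$ is unavoidable in (b).

**Theorem 2.** *Let $G$ be an $R(s,t)$-good graph on $n\ge2$ vertices, where $s,t\ge3$.*

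*(a) The isolation of $G$ is at most $n-1$.*

*(b) If $1+16\ln n\le s\le t\le n$, then some $R(s,t)$-good graph not isomorphic to $G$ lies within distance $8n^2\ln n/(s-1)$ of $G$.*

Thus the largest isolation of an $n$-vertex good graph, over all $s,t\ge3$, is $(1-o(1))n$. For $s=t=\lceil(\log n)^\kappa\rceil$, the nearest non-isomorphic good graph can be at distance $n^2/(\log n)^{O(1)}$. This happens even though almost every graph on $n$ vertices is good for these parameters.

### 1.2 Our method

We plant many edge-disjoint copies of a small *template* in a pseudorandom graph $G$, and we call these copies *seeds*. In any good graph containing a seed, the neighborhood of each further vertex is forced to spell the name of a vertex of $G$. The seed also encodes a circuit for adjacency in $G$. If two vertices disobey this circuit, they complete a forbidden clique or independent set. Hence one undamaged seed determines everything.

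There are two difficulties. The circuit must describe a graph that contains encodings of that same circuit. Also, the vertices of the seeds must themselves obey the constraints imposed by all the seeds.

### 1.3 Related work

*Mathematical related work.* Grinstead and Roberts [6] found three doubly saturated graphs besides $C_5$. Przybocki et al. [9] constructed an infinite family with $s=4$ and found Paley examples for $3\le s=t\le20$. Saigal and Parthasarathy [10] proved that a family proposed in [9] works for $s=3$ and odd $t\ge17$. We know of no earlier proof that isolation is unbounded. Damásdi et al. [3] studied good graphs to which no vertex can be added, a property that Theorem 1(c) strengthens. Gadgets that force colors in Ramsey colorings go back to Burr, Erdős, and Lovász [2], who could choose the host graph freely. Our host is complete.

*Sources of the techniques.* We encode computations by cliques as in Feige et al. [5]. We use the correspondence between read-once formulas and cographs (see [7]), and probability amplification by formulas as in Valiant [11]. Naor [8] used limited independence to construct Ramsey graphs. The self-reference is modeled on the fixed-point tilings of Durand, Romashchenko, and Shen [4].

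### 1.4 Preliminaries

We say that edges have *color* 1 and non-edges have color 0, and that $v$ *sees* $u$ in the color of $uv$. An *$i$-clique* is a set all of whose pairs have color $i$. Put $s_1=s$ and $s_0=t$. We write $I_b$ for the empty graph on $b$ vertices and $\log$ for $\log_2$.

In Sections 2–5, fix a power of two $\varepsilon\le\min(1/16,\eta/5)$, let $n$ be large in terms of $\varepsilon$, and put
$$N=\lceil\log n\rceil+1,\qquad W=N^6 .$$
The vertex set of $G$ is $\{0,\dots,n-1\}$. An $N$-bit string $z$, read as an integer, is a *name* of the vertex $z\bmod n$. Every vertex has at least two names, and we identify it with the smallest.

A *literal* is a pair $(k,a)\in\{1,\dots,N\}\times\{0,1\}$. A set of literals is *consistent* if it contains at most one literal for each $k$. For a name $z$, let $[z]=\{(k,z_k):1\le k\le N\}$.

## 2 A graph encoding of circuits

### 2.1 Cells

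A single vertex is a *$(1,1)$-cell*. The join of an $(a,b)$-cell and an $(a',b)$-cell is an $(a+a',b)$-cell. The disjoint union of an $(a,b)$-cell and an $(a,b')$-cell is an $(a,b+b')$-cell. An $(a,b)$-cell $C$ has $ab$ vertices, clique number $w_1(C)=a$, and independence number $w_0(C)=b$. We call $w_1(C)$ and $w_0(C)$ its *weights*.

The *value* of a vertex $v\notin C$ on $C$ is defined recursively. On a single vertex $u$, it is the color of $uv$. At joins we take AND, and at disjoint unions we take OR. By induction,
$$v\text{ has value }i\text{ on }C\iff v\text{ sees, in color }i,\text{ an }i\text{-clique of size }w_i(C)\text{ in }C.\tag{1}$$

We first build a cell $B$ from copies of $I_2$, called *couples*. Suppose that the couples take the value 1 independently, each with probability $\theta=3/4\pm\varepsilon^2$. We want $B$ to have value 1 if the sign is $+$, and value 0 otherwise.

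Start with the disjoint union of $M=\lceil(4/3)^k\rceil$ joins of $k$ couples. It has value 1 with probability $1-(1-\theta^k)^M$, so for large $k=k(\varepsilon)$ it errs with probability at most $1/8$. Replacing a cell by the join of two disjoint unions of two copies of it turns an error bound $\delta$ into $4\delta^2$. After $\lceil\log(10N)\rceil$ replacements, we obtain a cell $B$ with error at most $n^{-10}$ and with $O_\varepsilon(N^2)\le N^3$ vertices.

A *row* is a disjoint union of $5N^2$ copies of $B$, and the *core* is a join of $5N^2$ rows. The core is an $(a_0,b_0)$-cell with $5N^2\le a_0,b_0\le W$.

Given $a,b\ge W$, join the core with $a-a_0$ copies of $I_{b_0}$, and then add $b-b_0$ disjoint copies of $K_a$. We call the added copies *padding sets*. From now on, every cell is the $(a,b)$-cell obtained in this way, for some $a,b\ge W$.

### 2.2 The template

Consider a Boolean circuit with $L=N^{O(1)}$ gates. It has $2N$ input gates, holding two names $y,y'$, and two output gates $o_0,o_1$. Each non-input gate computes either NAND or a fixed function $T:\{0,1\}^m\to\{0,1\}$, where $m=O(\log N)$. We choose the circuit in Lemma 3. The implied constants will be absolute, so by taking $\kappa$ large we may assume that $s\ge(L+3)W$.

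The template consists of disjoint cells. Some pairs of cells are *joined in color $i$*, meaning that all pairs of vertices between them have color $i$. All other pairs between cells are left unspecified.

**Checkers.** For $j\in\{0,1\}$, a *$j$-checker* has one cell, called a *node*, for each triple $(g,\ell,f)$. Here $g$ is a gate, $1\le\ell\le N$, and $f$ assigns bits to $g$ and to the gates feeding $g$. The node is *valid* if $f$ respects the operation of $g$ and contradicts none of
$$y_\ell=0,\qquad y'_\ell=1,\qquad o_j=1.$$
Two nodes are joined in color $j$ if they are both valid, belong to different gates, have the same $\ell$, and have compatible assignments. A *test* is a set of $L$ pairwise joined nodes.

Each node has a set of literals, called its *guard*:

- $\{(\ell,1),(k,f(g))\}$ if $g$ is the input gate $y_k$;
- $\{(\ell,0),(k,f(g))\}$ if $g$ is the input gate $y'_k$;
- $\{(\ell,0),(\ell,1)\}$ otherwise.

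**Lemma 1.** *The tests of a $j$-checker correspond to the triples $(y,y',\ell)$ with $y_\ell=0$, $y'_\ell=1$, and $o_j(y,y')=1$. A consistent set $Z$ of literals meets every guard of this test if and only if $Z=[y]$ or $Z=[y']$.*

*Proof.* A test has one node for each gate, and their assignments merge into a correct computation. Conversely, each such computation gives a test. Both $[y]$ and $[y']$ clearly meet all its guards.

Suppose that $Z$ meets them all. The guard of a non-input gate shows that $Z$ contains $(\ell,0)$ or $(\ell,1)$. In the first case $(\ell,1)\notin Z$, so $Z$ contains every $(k,y_k)$ and equals $[y]$. In the second case, likewise, $Z=[y']$. ∎

**Parts and links.** The template has three *parts*, indexed by $h\in\mathbb Z_3$. Part $h$ consists of a cell $E^h$, a *source* cell $X^h_{k,a}$ for each literal $(k,a)$, and a number of identical *units*. A unit consists of a 0-checker, a 1-checker, and the link cells defined next.

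For every node $C$ of a $j$-checker in part $h$, and every literal $(k,a)$ in its guard, we create a path of cells, called a *link*:
$$X^h_{k,a}\xrightarrow{\,1\,}Y\xrightarrow{\,0\,}C\quad(j=1),\qquad\quad X^h_{k,a}\xrightarrow{\,1\,}Y\xrightarrow{\,0\,}Y'\xrightarrow{\,1\,}C\quad(j=0).$$
The *link cells* $Y,Y'$ are new for each link, and consecutive cells are joined in the color shown. The word *on* means 1 for sources and cells $Y'$, means 0 for cells $Y$, and means $j$ for nodes of a $j$-checker. The other bit is *off*.

The following sets are *clauses*. The cells of an $i$-clause are pairwise joined in color $i$.

- Two consecutive cells of a link form a clause of the color shown.
- $\{E^h,X^h_{k,0},X^h_{k,1}\}$ is a 0-clause for all $h$ and $k$.
- $\{E^0,E^1\}$ is a 1-clause.

There are no joins other than those in clauses and checkers. An assignment of bits to cells *satisfies* an $i$-clause if it does not give $i$ to all of its cells. A link clause therefore says that if its first cell is on, then so is its second.

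All weights equal $W$, with these exceptions:

- A source or link cell for which on means $i$ has $w_i=s_i-1-W$.
- $w_0(E^h)=s_0-1-2W$ for all $h$, and $w_1(E^1)=s_1-1-W$.
- In a $j$-checker, the nodes of the first gate have $w_j=s_j-2-(L-1)W$.

Thus the weights $w_i$ sum to $s_i-1$ on every $i$-clause, and to $s_i-2$ on every test of an $i$-checker.

**Roles and hosts.** A vertex of a given unit, or of a source or $E^h$ in a given part, is described by an $O(\log N)$-bit cell label and an index less than $st$. Encode these descriptions as bit strings of a common length, and let $\Pi$ be the set of all strings of that length. Then $st\le|\Pi|\le stN^{O(1)}$. Each part has $|\Pi|$ units, indexed by $\Pi$.

A *role* is a triple $(h,\pi',\pi)\in\mathbb Z_3\times\Pi\times\Pi$. It denotes the vertex with description $\pi$ in unit $\pi'$ of part $h$, where we use $\pi'=0$ for the sources and $E^h$. A role that denotes nothing is *idle*: it belongs to part $h$ but to no cell. For large $\kappa$, the number $q=3|\Pi|^2$ of roles satisfies $N^8\le q\le t^5$.

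The *host* of the role $(h,\pi',\pi)$ is unit $\pi$ of part $h+1$.

### 2.3 Patterns

We now prescribe the values that each vertex should have. For a consistent set $Z$, the *pattern of $Z$* on a part turns on the sources of the literals in $Z$, together with all cells on the links leaving them. All other sources, link cells, and nodes of the part are off. In particular, a node is on exactly when its guard meets $Z$.

The *default pattern* of a vertex $v$ is the pattern of $[v]$ on all three parts, with 0 on every $E^h$.

Each vertex will have a role, and inside its own seeds it must respect the joins of that role. We therefore also define the *internal pattern* of $v$. If the role of $v$ is idle, this is the default pattern. Otherwise, the role lies in a cell $D$ of some part $h$, and we assign bits to the cells other than $D$.

Outside part $h$ we use the default pattern, except that if $D$ is one of $E^0,E^1$, then the other gets 1. On part $h$ we use this table.

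| $D$ | Pattern of | Modification | Bit on $E^h$ |
|---|---|---|---|
| $E^h$ | $\emptyset$ | none | not assigned |
| $X^h_{k,a}$ | $\{(k',0):k'\ne k\}$ | none | 0 |
| a link cell on a link from $X^h_{k,a}$ | $\{(k,a)\}$ | all cells after $D$ on this link are off | 1 |
| a node | $\emptyset$ | all cells joined to $D$ are on | 1 |

**Lemma 2.** *The patterns of $v$ have the following properties.*

*(a) The internal pattern gives $i$ to every cell joined to $D$ in color $i$.*

*(b) The default pattern satisfies all clauses, and the internal pattern satisfies all clauses not containing $D$.*

*(c) If either pattern turns on every node of a test $(y,y',\ell)$, then $v\in\{y,y'\}$. For the internal pattern, we assume here that $D$ is not in the checker of the test.*

*Proof.* Part (a) is read off from the definition. On a link, it says that the predecessor of $D$ is on and its successor is off.

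For (b), the pattern of any $Z$ satisfies all link clauses, and the modifications preserve those not containing $D$. In the third row, this uses that any other link into the final node comes from a different source, and so is off. The clause $\{E^h,X^h_{k,0},X^h_{k,1}\}$ either contains $D$, has a source that is on, or has 1 on $E^h$. If $D\notin\{E^0,E^1\}$, then one of these two cells lies outside the part of $D$ and gets 0.

For (c), there is a consistent set $Z$ meeting the guard of every node of the checker that is on, where either $Z=[v]$ or $|Z|<N$. Now apply Lemma 1. ∎

## 3 A graph that encodes itself

### 3.1 The construction

Number the roles $0,\dots,q-1$, and give vertex $v$ the role $v\bmod q$. We call $v$ a *guest* of the host of its role.

Choose a prime $p$ with $n/(2q)\le p\le n/q$. For large $\kappa$ we have $p\ge q$. For $a,b\in\mathbb Z_p$, define the *line*
$$\{\rho+q\cdot((a\rho+b)\bmod p):0\le\rho<q\}.$$
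Each line has one vertex of every role, and two lines share at most one vertex.

We use two polynomials of degree less than $N^9$ over the field of order $2^{3N}$. If such a polynomial is uniformly random, then any $N^9$ of its values are independent and uniform. We obtain the following data by truncating values at distinct points, each point encoding the index of its variable.

- The first polynomial declares each line to be a *seed* with probability $\mu$, a power of two in $[1/(4q),1/(2q)]$.
- The second gives a uniform sign $\sigma(v,\lambda)\in\{\pm1\}$ for each vertex $v$ and each couple $\lambda$ of the template. It also gives a uniform $\tau(uv)\in\{0,\varepsilon,\dots,1-\varepsilon\}$ for each pair of vertices.

Each seed inherits cells, parts, and checkers from the template. We color each pair $uv$ by one of three rules.

1. **Planted pairs.** If $u$ and $v$ lie in a common seed, in the same cell or in joined cells, then $uv$ gets its color from the template.

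2. **Guest pairs.** If the role of one endpoint $u$ lies in a node of the host of the other endpoint $v$, then $uv$ gets the bit that the default pattern of $v$ gives this node.

3. **Free pairs.** All remaining pairs are free. Suppose that the role of $u$ is member $e\in\{0,1\}$ of a couple $\lambda$ in a cell $C$. Let $b$ be the bit on $C$ in the internal pattern of $v$ if $u$ and $v$ share a seed, and in its default pattern otherwise. Put $\xi(v,u)=\sigma(v,\lambda)(-1)^{be}$. If the role of $u$ is in no couple, put $\xi(v,u)=0$. Then $uv$ is an edge if and only if
$$\tau(uv)<\tfrac12+\varepsilon\,\xi(v,u)+\varepsilon\,\xi(u,v).$$

These rules do not conflict. A guest pair runs between different parts and involves a node, so it is not planted. Rule 2 cannot apply in both directions, since $h+2\ne h$ in $\mathbb Z_3$.

All guests of a unit have the same part and the same description $\pi$. Hence **any two guests of a unit form a free pair**, and each cell of a seed contains at most one of them.

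### 3.2 The fixed point

**Lemma 3.** *There are $L=N^{O(1)}$ and $m=O(\log N)$, with absolute implied constants, and a wiring of $L$ gates with the following property. For every choice of the two polynomials, there is a function $T$ such that the resulting circuit and graph $G$ satisfy, for both $j$,*
$$o_j(y,y')=1\iff y\text{ and }y'\text{ name the same vertex, or name a pair of color }1-j.\tag{2}$$

*Proof.* We store the wiring and the coefficients of the polynomials at fixed locations in the truth table of $T$. Consider the following algorithm for the right side of (2). It has oracle access to $T$, and it is given $y,y'$, the numerical parameters, the cell $B$, and a representation of the field.

The algorithm decodes the two roles and looks up the wiring of the at most two gates mentioned in their cell labels. It computes the relevant guards and decides the validity of the at most two relevant nodes, using at most one further query for each. This determines the joins and pattern bits that it needs. It then finds the line through the two vertices, if there is one, evaluates the polynomials at $O(1)$ points, and applies the three rules. Adjacency inside a cell is computed from the two indices and $B$.

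Provided that $m\le N$ and $L,q\le n$, this takes time at most $N^{c_0}$, where $c_0$ is absolute and in particular does not depend on $L$ or $m$. We stop the algorithm after this time on every oracle. The standard simulation of oracle machines by circuits, with the parameters hardwired, gives a circuit with at most $N^{c_1}$ input, NAND, and $T$-gates, where $c_1\ge11$ is absolute. Its wiring does not depend on the contents of $T$.

Now take $L=N^{c_1}$ and $m=\lceil2\log L\rceil$, form this circuit, and pad it to exactly $L$ gates. Its wiring occupies $O(Lm\log L)$ bits, and the coefficients occupy $6N^{10}$ bits. Both therefore fit in a table of $2^m\ge L^2$ bits. Once they are written there, the circuit computes the right side of (2) for the graph built from this same circuit. ∎

We fix this wiring, and then fix $\kappa\ge16$ large enough in terms of $c_1$ for the earlier requirements.

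### 3.3 Choosing the polynomials

**Lemma 4.** *The first polynomial can be chosen so that:*

*(a) There are at least $p^2/(8q)$ seeds.*

*(b) A vertex outside a line shares a seed with at most $4N$ vertices of that line.*

*(c) For every set of $N^4$ vertices, at most $2N^5$ seeds contain two or more of them.*

*Proof.* Choose it at random. By Chebyshev's inequality, (a) holds with probability $1-o(1)$. The lines from an outside vertex to different vertices of a line are distinct, so (b) fails with probability at most $n^3(q\mu)^{4N}=o(1)$. At most $N^8\le q$ lines meet a given $N^4$-set twice, so (c) fails with probability at most $n^{N^4}(q\mu)^{2N^5}=o(1)$. ∎

Fix such a polynomial. For a cell $C$ of a seed $S$ and a vertex $v\notin C$, let $\beta(v,C)$ be the bit on $C$ in the internal pattern of $v$ if $v\in S$, and in its default pattern otherwise.

**Lemma 5.** *The second polynomial can be chosen so that:*

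*(a) Every monochromatic set of $r$ vertices, where $1\le r\le N^4$, contains fewer than $4Nr$ free pairs.*

*(b) Let $C$ be a cell of a seed, $v\notin C$, and $i=1-\beta(v,C)$. Every $i$-clique in $C$ that $v$ sees in color $i$ has at most $w_i(C)-N^2$ vertices. In particular, $v$ has value $\beta(v,C)$ on $C$.*

*(c) For any distinct $u,u'$, at least $(1/2-2\varepsilon)n$ other vertices are adjacent to exactly one of them.*

*Proof.* We choose the polynomial at random and show that each property holds with probability $1-o(1)$. Each event below involves at most $N^9$ of the variables $\sigma,\tau$, so we may treat them as independent. Conditional on the signs, free pairs are then edges independently, with probabilities within $2\varepsilon\le1/8$ of $1/2$.

One dependence needs care. The coefficients are stored in $T$, so they affect which nodes are valid. This is their only effect on the template, and the rule for a pair depends on validity only through the nodes containing its two roles. We therefore include in each union bound all possibilities for the validity of the nodes involved, and treat each possibility as fixed.

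**Property (a).** There are at most $n^r2^r\le2^{Nr}$ choices of an $r$-set and of the validity of its nodes. Any $4Nr$ given free pairs all have the same color with probability at most $2(5/8)^{4Nr}\le2\cdot2^{-2Nr}$. Now sum over $r$.

**Property (b).** Let $S$ be the seed of $C$. Suppose first that $v$ lies in a cell of $S$ joined to $C$, or that $C$ is a node of the host of $v$. Then $v$ sees all of $C$ in color $\beta=\beta(v,C)$, by Lemma 2(a) or by rule 2, and we are done.

Otherwise, call $u\in C$ *exceptional* if $uv$ is a guest pair, or if $v\notin S$ and $u$ shares a seed with $v$. There are at most $1+4N\le N^2$ exceptional vertices. For every other $u\in C$, the pair $uv$ is free, and the bit used in $\xi(v,u)$ is $\beta$.

Consider a copy of $B$ in $C$ with no exceptional vertex. The terms $\xi(u,v)$, for $u$ in this copy, have mean zero. They are independent of one another and of the signs $\sigma(v,\cdot)$. Hence the values of $v$ on the couples are independent, and each equals 0 with probability
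$$\mathbb E_\sigma\Big[\big(\tfrac12-\varepsilon\sigma\big)\big(\tfrac12-\varepsilon\sigma(-1)^\beta\big)\Big]=\tfrac14+(-1)^\beta\varepsilon^2 .$$
So $v$ has value $\beta$ on this copy, except with probability at most $n^{-10}$.

Each padding set has at least $4N^2$ non-exceptional vertices. Apply Hoeffding's inequality to $4N^2$ of them. It shows that $v$ sees at least $N^2$ of them in each color, except with probability $e^{-\Omega(N^2)}$. There are at most $4n^4$ choices of $v$, $S$, a copy of $B$ or padding set, and the validity of the two nodes involved. We may therefore assume that none of these events fails.

Suppose that $\beta=0$, and take a clique among the neighbors of $v$ in $C$. If it lies in a padding $K_a$, it falls short of $w_1(C)$ by at least $N^2$. Otherwise, by (1), it falls short by at least one in each of the at least $4N^2$ rows with no exceptional vertex.

Suppose that $\beta=1$, and take an independent set among the non-neighbors of $v$ in $C$. It has at most one vertex in each padding $K_a$. The rest lies in a single padding $I_{b_0}$ or in a single row. In the first case, it falls short by at least $N^2$. In the second, it falls short by at least one in each of at least $4N^2$ copies of $B$.

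**Property (c).** Apply Lemma 4(b) to the $p$ lines of slope 0. It shows that each vertex shares a seed with at most $4Np+q=o(n)$ others. Each vertex forms guest pairs only with vertices of at most $2|\Pi|=o(q)$ roles. Thus, for all but $o(n)$ vertices $w$, neither $uw$ nor $u'w$ lies in a seed or is a guest pair. Validity plays no part for such pairs.

Conditional on the signs, each such $w$ is adjacent to exactly one of $u,u'$ with probability at least $1/2-8\varepsilon^2\ge1/2-\varepsilon/2$. Split these vertices into groups of size $N^2$, discarding the remainder. By Hoeffding's inequality, each group has at least $(1/2-\varepsilon)N^2$ vertices adjacent to exactly one of $u,u'$, except with probability $e^{-\varepsilon^2N^2/2}$. A union bound over $u$, $u'$, and the groups finishes the proof. ∎

Fix such a polynomial. This completes the definition of $G$.

## 4 Excluding large cliques and independent sets

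**Lemma 6.** *The graph $G$ is $R(s,t)$-good.*

*Proof.* Suppose that $Q$ is an $i$-clique with $s_i$ vertices.

**Step 1: Most pairs in $Q$ are planted.** Guests of one unit form only free pairs, so by Lemma 5(a), $Q$ contains at most $8N$ guests of each unit. Each role lies in at most one unit, so an $r$-subset of $Q$ contains at most $8Nr$ guest pairs. Hence
$$\text{every }r\text{-subset of }Q\text{ with }r\le N^4\text{ has at most }12Nr\text{ non-planted pairs.}\tag{3}$$
In particular, at most $720N^2$ of the $900N^2$ pairs between two disjoint $30N$-subsets of $Q$ are non-planted. This has the following consequence.

($*$) *If a subset of $Q$ is partitioned into classes with no planted pairs between different classes, then one class contains all but at most $90N$ of its vertices.*

Indeed, if some class has at least $30N$ vertices, then fewer than $30N$ lie outside it. If all classes are smaller and there are more than $90N$ vertices, then some union of classes has between $30N$ and $60N$ vertices. At least $30N$ vertices lie outside this union, a contradiction.

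**Step 2: Most of $Q$ lies in one seed.** By (3), an $N^4$-subset of $Q$ contains at least $N^8/4$ planted pairs. By Lemma 4(c), some seed $S$ contains at least $N^3/8$ of them, so $|Q\cap S|\ge30N$.

If $|Q\setminus S|\ge30N$, choose $30N$ vertices from each of $Q\cap S$ and $Q\setminus S$. By Lemma 4(b), at least $30N\cdot26N>720N^2$ pairs between them are non-planted, a contradiction. So $|Q\setminus S|<30N$.

By construction, the cells of $S$ split into *blocks* with no joins of color $i$ between different blocks. Each block is one of the following:

- an $i$-checker;
- a star whose edges are $i$-clauses;
- a family of 0-clauses sharing only the cell $E^h$ (if $i=0$);
- the single cell $E^2$, of weight $W$ (if $i=1$).

Apply ($*$) to $Q\cap S$, with the blocks and the individual idle vertices as classes. We find a block $K$ that contains all but at most $120N$ vertices of $Q$.

**Step 3: The block $K$ is a checker.** Otherwise, the cells of $K$ can be split into three families, none containing two cells joined in color $i$. By ($*$), each family has a cell containing all but at most $90N$ of that family's vertices of $Q$. Keep this cell if it contains at least $30N$ vertices of $Q$.

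The kept cells are pairwise joined in color $i$, and they contain all but at most $480N$ vertices of $Q$. Their weights $w_i$ therefore sum to at least $s_i-480N>s_i-1-W$, so they form an entire $i$-clause.

This clause has total weight $s_i-1$, so some $v\in Q$ lies outside it. By Lemma 2(b), $\beta(v,C)=1-i$ for some cell $C$ of the clause. Lemma 5(b) now gives $|Q|\le s_i-1-N^2+480N<s_i$, a contradiction.

**Step 4: The checker gives a contradiction.** For each gate $g$, let $Q_g$ be the set of vertices of $Q$ in the nodes of $K$ belonging to $g$. Let $d_g$ be the common weight $w_i$ of these nodes. If $Q_g$ lies in one node, then $|Q_g|\le d_g$.

Suppose instead that $Q_g$ meets two nodes. By ($*$), one node $C$ contains all but at most $90N$ vertices of $Q_g$. A vertex $v\in Q_g\setminus C$ has $\beta(v,C)=1-i$, by the last row of the table. So $|Q_g|\le d_g-N^2+90N$ by Lemma 5(b).

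Since $\sum_g d_g=s_i-2$ and $\sum_g|Q_g|\ge s_i-120N$, every gate satisfies $|Q_g|\ge d_g-120N$. Thus each $Q_g$ lies in a single node and has at least $30N$ vertices. These nodes are pairwise joined, so they form a test $(y,y',\ell)$.

At least two vertices $v,v'$ of $Q$ lie outside $K$. By Lemma 5(b), the patterns of both turn on every node of the test, so $\{v,v'\}=\{y,y'\}$ by Lemma 2(c). But $o_i(y,y')=1$, so $vv'$ has color $1-i$ by (2). This contradicts $v,v'\in Q$. ∎

## 5 Recovering the graph from one seed

**Lemma 7.** *Let $S$ be a seed. Distinct vertices of $G-S$ have distinct neighborhoods in $S$. Moreover, if a good graph $G'$ contains $G[S]$ as an induced subgraph, then there is an induced embedding $\varphi:G'\to G$ that fixes $S$ pointwise.*

*Proof.* Let $S^h$ be part $h$ of $S$, including its idle vertices. Say that a vertex outside $S^h$ *spells* the name $z$ in $S^h$ if it has value 1 on $X^h_{k,z_k}$ for every $k$. By Lemma 5(b), each vertex $u$ of $G-S^h$ spells $u$ in $S^h$, and no other name. This proves the first assertion.

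Let $v\in V(G')\setminus S$. Its values satisfy every clause of $S$, since by (1) a violated $i$-clause would give an $i$-clique of size $s_i$. In particular, $v$ has value 0 on $E^h$ for some $h\in\{0,1\}$. The clauses $\{E^h,X^h_{k,0},X^h_{k,1}\}$ then show that $v$ spells some name in $S^h$.

**Claim.** *Suppose that $v\in V(G')\setminus S$ spells $z$ in $S^h$, for some $h\in\mathbb Z_3$. Let $c$ be a vertex of $G$ whose role is in part $h-1$. Suppose that $w\in V(G')\setminus(S^h\cup\{v\})$ has the same neighbors in $S^h$ as $c$ has in $G$. Then $z\bmod n\ne c$, and the color of $vw$ in $G'$ equals the color of $\{z\bmod n,c\}$ in $G$.*

Let $j$ be the color of $vw$, and suppose that the claim fails. Choose distinct names $y,y'$ with $z,c\in\{y,y'\}$. If $z=c$, use another name of $c$ as the second one. Order them so that $y_\ell=0$ and $y'_\ell=1$ for some $\ell$. By (2), $o_j(y,y')=1$, so the $j$-checker of the host of $c$ in $S$ has the test $(y,y',\ell)$.

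Since $[z]$ meets every guard of this test, the link clauses force $v$ to have value $j$ on all its nodes. By (1), these nodes contain a $j$-clique of size $s_j-2$ that $v$ sees in color $j$. Since $[c]$ also meets every guard, rule 2 shows that $c$, and hence $w$, sees all these nodes in color $j$. Adding $v$ and $w$ gives a $j$-clique of size $s_j$ in $G'$. This contradiction proves the claim.

Now suppose that $v$ spells $z$ in $S^h$, and put $u=z\bmod n$. Apply the claim with $w=c$, for each $c\in S^{h-1}$. We find that $u\notin S^{h-1}$, and that $v$ has the same neighbors in $S^{h-1}$ as $u$ has in $G$. Hence $v$ spells $u$ in $S^{h-1}$.

Repeating this argument twice shows that $u\notin S$ and that $v$ and $u$ have the same neighbors in all of $S$. Define $\varphi(v)=u$. Then $v$ spells $\varphi(v)$ in every part.

Finally, for distinct $v,v'\in V(G')\setminus S$, apply the claim with $z=\varphi(v)$, $c=\varphi(v')$, and $w=v'$. It shows that $\varphi$ is injective and preserves colors. ∎

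*Proof of Theorem 1.* By Lemma 6, $G$ is good. Recall that $q\le t^5$, $\kappa\ge16$, and $n\ge t^\kappa$.

**Part (b).** There are at least $p^2/(8q)\ge n^2/(32q^3)>n^2/t^\kappa$ seeds, and no pair lies in two of them. So a good graph within distance $n^2/t^\kappa$ of $G$ agrees with $G$ on some seed. By Lemma 7, it embeds in $G$ as an induced subgraph. It has $n$ vertices, so it is isomorphic to $G$.

**Part (c).** Some slope is shared by at least $p/(8q)\ge n/(16q^2)>n/t^\kappa$ seeds. These seeds are disjoint, so one of them avoids $X$, and Lemma 7 applies.

**Part (a).** Let $G'\ne G$ be a good graph at distance less than $n$ from $G$. Each vertex lies on at most $p$ lines. So the average number of flipped pairs meeting a seed is at most
$$\frac{2np}{p^2/(8q)}\le32q^2 .$$
Hence at least $p^2/(16q)>n$ seeds each meet at most $64q^2$ flipped pairs. One of these seeds, $S$, contains no flipped pair.

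Lemma 7 gives an isomorphism $\varphi:G'\to G$ fixing $S$. By the first assertion of that lemma, $\varphi$ also fixes every vertex with no flipped pair into $S$. So $\varphi$ moves at most $64q^2=o(n)$ vertices. It moves at least two, because $G'\ne G$.

If $v$ is moved and $w$ is fixed, then $vw$ is flipped exactly when $w$ is adjacent in $G$ to just one of $v$ and $\varphi(v)$. Applying Lemma 5(c) for two moved vertices, we find at least
$$2\big((\tfrac12-2\varepsilon)n-64q^2\big)\ge(1-5\varepsilon)n\ge(1-\eta)n$$
flipped pairs. ∎

## 6 Upper bounds for the isolation

*Proof of Theorem 2.* **Part (a).** For distinct $u,v$, let $d(u,v)$ count the other vertices adjacent to exactly one of them. Then
$$\sum_{\{u,v\}}d(u,v)=\sum_w\deg(w)\,(n-1-\deg(w))\le\frac{n(n-1)^2}{4}.$$
So some pair has $d(u,v)\le(n-1)/2$. If $d(u,v)>0$, then exchanging $u$ and $v$ gives a different good graph at distance $2d(u,v)\le n-1$.

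If $d(u,v)=0$, then one flip suffices. By complementing and exchanging $s$ and $t$, we may assume that $uv$ is an edge. If $u$ has a non-neighbor $w$, add the edge $uw$. A new $s$-clique would contain $u$ and $w$ but not $v$, and replacing $w$ by $v$ would give an $s$-clique in $G$. If $u$ has no non-neighbor, delete $uv$. The only new independent set is $\{u,v\}$, and $t\ge3$.

**Part (b).** Flip each pair independently with probability $\theta=8\ln n/(s-1)\le1/2$. A given set of $r\ge s$ vertices then induces a given labeled graph with probability at most $(1-\theta)^{\binom r2}\le n^{-4r}$.

Take $r=s,t,n$. The probability that the new graph has an $s$-clique, has an independent $t$-set, or is isomorphic to $G$ is at most $n^{-3s}+n^{-3t}+n^{-3n}<1/2$. By Markov's inequality, at most $\theta n^2$ pairs are flipped with probability at least $1/2$. So some outcome has all the required properties. ∎

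## 7 Conclusion

We determined the largest isolation of an $n$-vertex Ramsey graph asymptotically, and showed that the distance to the nearest non-isomorphic good graph can be nearly quadratic. Three questions remain open.

- Theorem 1 requires $s$ to grow with $n$. For fixed $s\ge3$, is the isolation of $R(s,t)$-good graphs unbounded as $t\to\infty$?
- The bound $n-1$ is attained by $C_5$ for $s=t=3$. Is it attained for infinitely many $n$?
- Can every non-isomorphic good graph be at distance $\Omega(n^2)$? For $s=t\le n$, Theorem 2(b) shows that this would require $n$ to be exponential in $s$.
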